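# SHORT CREDIBLE INTERVALS AND THE LIMITS OF RATE ACCELERATION FOR A MONOTONE REGRESSION QUANTILE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Ghosal showed that the posterior for a monotone regression quantile contracts at the rate $n^{-1/2}$ if a second sample is drawn from a first-stage credible interval and analyzed with a linear model. We determine how far this can be strengthened. We assume, as they do, a positive slope at the quantile and a derivative that is locally Hölder of order above $1/2$, and we fix a credibility level $1-\gamma\ge 1/2$. As $n\to\infty$, the expected posterior mass farther than $x$ parametric standard errors from the truth converges to $x^{-h(x)}$, where, as $x\to\infty$,
$$h(x)=\tfrac12\log\log x+\omega\left(\tfrac12\log\log x\right)^{1/3}-\tfrac14\log\log\log x+\tfrac12\log(1/\gamma)+O(1)$$
and $-\omega$ is the largest zero of the Airy function. The limiting error thus has all moments, but its tail is heavier than every lognormal tail. The cause is that the first-stage interval is occasionally far too short, and the same formula gives the limiting probability of this event. Recalibration or widening by a fixed factor does not cure the problem, while a lower limit on the length does. The proof also gives the survival exponent of a Brownian prey chased by $k$ Brownian predators up to a bounded term, refining the first-order result of Li and Shao.

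*Keywords and phrases:* Monotone regression, projection-posterior, two-stage sampling, lower bound, small ball probability, Brownian pursuit, Airy function.

## 1. Introduction

The point $\mu=f^{-1}(y_0)$ at which an increasing regression function crosses a given level is called a regression quantile. Isotonic regression estimates it at the rate $n^{-1/3}$. An experimenter who controls the design can do better by spending part of the budget near a preliminary estimate. Tang et al. [14] obtained the rate $n^{-1/2}$ by fitting a line to such a second sample. Other two-stage plans were studied by Tang et al. [15] and Mallik et al. [12], and a Bayesian plan for the regression mode by Yoo and Ghosal [17].

Chakraborty and Ghosal [5] proposed a Bayesian procedure in which the data choose both the location and the width of the second-stage design. Their first stage uses the projection-posterior, whose draws are monotone projections of draws from a conjugate posterior; see also Lin and Dunson [10] and Chakraborty and Ghosal [4]. The second sample is drawn from a credible interval for $\mu$. Theorem 4.2 of [5] states that the expected posterior mass outside $\mu_0\pm x_nn^{-1/2}$ tends to zero whenever $x_n\to\infty$, whatever the credibility level.

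In a regular parametric model, this mass has a limit for each fixed $x$, and the limit has a Gaussian tail in $x$. Since the second stage is a linear regression, one might expect the same here. However, if the credible interval is very short and misses $\mu_0$, a poorly determined line must be extrapolated. The quality of the acceleration therefore depends on the law of the length near zero. Corollary 3.3 of [5] says only that the limiting length is not degenerate at zero, and we know of no quantitative result.

In this paper, for credibility at least $1/2$, we find the limiting probability that the interval is $x$ times shorter than its usual scale, up to a bounded power of $x$. We then show that the limiting second-stage posterior has the same tail. To first order, both are
$$\exp\{-(\tfrac12+o(1))\log x\,\log\log x\}.$$
Hence the contraction theorem of [5] can be improved to give decay faster than every power of $x$, but not to give $\exp\{-(\log x)^{1+\eta}\}$ for any $\eta>0$. The credibility level enters only through a power of $x$. In all these statements, the sample size tends to infinity before $x$ does.

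The proof connects the question with a classical problem. Many posterior draws fall in one short interval only if the cumulative sum of the data rises on both sides of it fast enough to stay ahead of many independent posterior perturbations. This is the Brownian pursuit problem of Bramson and Griffeath [2]. A prey chased by $k$ independent predators survives until time $t$ with probability $t^{-\xi_k+o(1)}$ (DeBlassie [6]). Kesten [7] showed that $\xi_k$ has order $\log k$, and Li and Shao [9] proved his conjecture that $\xi_k\sim\frac14\log k$. Krapivsky and Redner [8] argued heuristically by replacing the leading predator with a square root boundary, of the kind studied by Breiman [3]. Another approximation is due to Ben-Naim and Krapivsky [1]. We know of no rigorous result beyond the first term, and we prove that
$$\xi_k=\tfrac14\log k+\omega\left(\tfrac1{16}\log k\right)^{1/3}-\tfrac18\log\log k+O(1).$$
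Our proof uses the Ornstein–Uhlenbeck time change of these earlier works and the square root boundary picture of [8]. The new step is a pair of spectral estimates that locate the effective boundary precisely enough. Mallein and Miłoś [11] studied survival above a typical fixed Brownian path, whereas we need the rare paths above which survival is likely.

Section 2 describes the model and the procedure. Section 3 treats the length of the credible interval, and Section 4 treats the second stage. The results on Brownian pursuit are stated in Section 5. All proofs are in Section 6.

## 2. Assumptions, prior and the two-stage procedure

We observe $Y_i=f_0(X_i)+\varepsilon_i$. The budget $n$ is split as $n_1+n_2$, with $n_1/n$ converging to a number in $(0,1)$.

*Regression function.* The function $f_0$ is increasing on $[0,1]$, and $f_0(\mu_0)=y_0$ for some $\mu_0\in(0,1)$. Near $\mu_0$ it has a derivative that is Hölder continuous of order $\kappa>1/2$, and $b=f_0'(\mu_0)>0$.

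*Errors and design.* The errors are i.i.d. and sub-Gaussian, with mean 0 and variance $\sigma_0^2>0$, and they are independent of the predictors. The first-stage predictors are i.i.d. with a positive continuous density $g$ on $[0,1]$. In each stage, the Gaussian working model uses a consistent plug-in estimator of $\sigma_0$, such as the one in [5].

*First stage.* Let $n^{1/3}\ll J\ll n^{2/3}$, and let $I_j=((j-1)/J,j/J]$ contain $N_j$ design points. The prior is $f=\sum_j\theta_j1_{I_j}$ with independent $\theta_j\sim \mathrm N(\zeta_j,\sigma^2\lambda_j^2)$, where $\zeta_j$, $\lambda_j$ and $1/\lambda_j$ are uniformly bounded. A posterior draw is projected on the increasing step functions by least squares with weights $N_j$, as in the proofs of [5]. By the switch relation, the $y_0$-quantile of the projection is
$$\mu=J^{-1}\operatorname*{arg\,min}_{0\le l\le J}\ \sum_{j\le l}N_j(\theta_j-y_0).\tag{2.1}$$
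Fix $0<\gamma\le1/2$. Let $\tilde\mu$ be the midpoint and $\hat\delta_n$ the half-length of the interval between the $\gamma/2$ and $1-\gamma/2$ posterior quantiles of $\mu$.

*Second stage.* Fix $K\ge1$ and put $\delta_n=K\hat\delta_n$; the procedure of [5] has $K=1$. Draw $n_2$ predictors uniformly from $[\tilde\mu-\delta_n,\tilde\mu+\delta_n]$, which lies in $[0,1]$ with probability tending to one. To this sample alone, fit $f(x)=\alpha+\beta(x-\tilde\mu)$ with independent priors $\alpha\sim\mathrm N(m_1,\sigma^2v_1)$ and $\beta\sim \mathrm N(m_2,\sigma^2v_2)$, whose parameters $m_i$ and $v_i>0$ are fixed. Let $\Pi_2$ be the induced posterior of $\mu=\tilde\mu+(y_0-\alpha)/\beta$.

*Limiting posterior.* Let $W_1,W_2$ be independent two-sided standard Brownian motions, and put
$$S(t)=W_1(t)+W_2(t)+t^2,\qquad \Delta=\operatorname*{arg\,min}_t S(t),\qquad \nu=\mathrm P(\Delta\in\cdot\mid W_1).$$
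Let $M$ be the midpoint and $D$ the half-length of the interval between the $\gamma/2$ and $1-\gamma/2$ quantiles of $\nu$.

*Notation.* We write $\phi$ and $\Phi$ for the standard normal density and distribution, and $\Rightarrow$ for convergence in distribution. The largest zero of the Airy function $\mathrm{Ai}$ is $-\omega=-2.3381\ldots$. Define
$$\Lambda(k)=\tfrac14\log k+\omega\left(\tfrac1{16}\log k\right)^{1/3}-\tfrac18\log\log k,\qquad h_\gamma(x)=2\Lambda(\log x)+\tfrac12\log(1/\gamma).$$
The symbol $O^*(1)$ denotes a quantity bounded by an absolute constant once the argument exceeds a threshold. The threshold may depend on fixed parameters such as $\gamma$ and $K$.

## 3. Length of the credible interval

Put $r_n=\{4\sigma_0^2/(n_1g(\mu_0)b^2)\}^{1/3}$. We first record a joint form of Theorem 3.1 and Corollary 3.3 of [5].

**Lemma 3.1.** *We have $((\tilde\mu-\mu_0)/r_n,\ \hat\delta_n/r_n)\Rightarrow(M,D)$.*

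The next theorem describes the law of $D$ near zero.

**Theorem 3.2.** *For $0<\gamma\le1/2$, as $x\to\infty$,*
$$\mathrm P(D\le1/x)=x^{-h_\gamma(x)+O^*(1)}.$$
*The same estimate holds for the smaller event $\{D\le1/x,\ M\ge1/(2\log^2x)\}$. It also holds for the larger event that some interval of length $2/x$ has $\nu$-mass at least $1-\gamma$.*

In particular, $D>0$ almost surely, which the second stage requires. The smaller event shows that the estimate is already attained by intervals that miss the truth by a large multiple of their length. The larger event shows that the shortest credible interval has the same small ball behavior as the equal-tailed one.

## 4. Two-stage sampling and the tail of the posterior

Define
$$R=\{1+3M^2/(KD)^2\}^{1/2},$$
and let $Z$ be standard normal and independent of $R$.

**Proposition 4.1.** *The law of $b\sqrt{n_2}(\mu-\mu_0)/\sigma_0$ under $\Pi_2$ converges in distribution, as a random probability measure, to $\mathrm N(RZ,R^2)$.*

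Thus the normalized error of the posterior median converges to $RZ$. An equal-tailed second-stage credible interval has limiting coverage equal to its credibility, and its length is asymptotically $R$ times the parametric length $2z\sigma_0/(b\sqrt{n_2})$, where $z$ is the corresponding normal quantile. Moreover, the limit
$$\Gamma(x)=\lim_{n\to\infty}\mathrm E_0\,\Pi_2\Big(|\mu-\mu_0|>\frac{x\sigma_0}{b\sqrt{n_2}}\Big)=\mathrm P(\sqrt2R|Z|>x)$$
exists for every $x>0$. The contraction theorem of [5] amounts to $\Gamma(x)\to0$. Our main result gives the speed.

**Theorem 4.2.** *Under the assumptions of Section 2, as $x\to\infty$,*
$$\Gamma(x)=x^{-h_\gamma(x)+O^*(1)}.$$
*The same estimate holds for $\mathrm P(R|Z|>x)$ and for $\mathrm P(R>x)$.*

The conclusion holds at every $f_0$ satisfying the assumptions, including linear functions with Gaussian errors, for which the second-stage model is exactly correct. Additional smoothness therefore cannot improve it.

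**Corollary 4.3.** *For $c>0$, $\mathrm E\exp\{c\log R\cdot\log(1+\log R)\}$ is finite if and only if $c\le1/2$. In particular, $R$ has all moments, while $\mathrm E\exp\{(\log R)^{1+\eta}\}=\infty$ for every $\eta>0$.*

As an illustration, the largest of $m$ independent copies of $R|Z|$ is $m^{(2+o_P(1))/\log\log m}$, compared with about $\sqrt{2\log m}$ for Gaussian errors. No fixed $\gamma$ or $K$ changes this. The following modifications do.

**Proposition 4.4.** (a) *If $\delta_n=\max(\hat\delta_n,dn^{-1/3})$ for a constant $d>0$, then the limit $\Gamma(x)$ exists and is at most $Ce^{-cx^{6/5}}$ for some $c,C>0$.*

(b) *If $\delta_n=\hat\delta_n\log n$, then Proposition 4.1 holds with $R=1$.*

The heavy tail is therefore a consequence of using the length of a credible interval as the design width. It is not intrinsic to two-stage sampling.

## 5. Brownian pursuit

Let $U$ and $V$ be independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|r-r'|/2}$. Each has the law of $e^{-r/2}W_1(e^r)$. Define
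$$q_T(a)=\mathrm P(U_r+V_r>a\text{ for all }r\in[0,T]\mid U),\qquad u_k=(2\log k-\log\log k)^{1/2}.$$
We need moment bounds that are uniform in both the order and the time horizon.

**Theorem 5.1.** *There are absolute constants $C_1$ and $k_0$ such that, for all integers $k\ge k_0$, all $T>0$ and all $|a|\le1/u_k$,*
$$k^{-C_1}e^{-T(\Lambda(k)+C_1)}\le \mathrm E\,q_T(a)^k\le e^{-T(\Lambda(k)-C_1)}.$$

Let a prey start at 1 and $k$ predators start at 0, all moving as independent standard Brownian motions. Let $\tau_k$ be the first time that a predator meets the prey. By [6], the limit $\xi_k=-\lim_{t\to\infty}\log \mathrm P(\tau_k>t)/\log t$ exists and is finite.

**Corollary 5.2.** *As $k\to\infty$, $\xi_k=\Lambda(k)+O(1)$.*

## 6. Proofs

We use the following standard facts; see Reed and Simon [13] for the spectral theorem and the Feynman–Kac formula. The Ornstein–Uhlenbeck semigroup is self-adjoint on $L^2(\Phi)$, with Dirichlet form $\mathcal E(\psi)=\frac12\int\psi'^2\,d\Phi$. After killing, its norm at time $t$ is $e^{-\lambda t}$, where $\lambda$ is the infimum of the corresponding Rayleigh quotient. The same holds in several dimensions. With $G=\psi\sqrt\phi$, integration by parts gives
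$$\mathcal E(\psi)=\int\big\{\tfrac12G'^2+(x^2/8-1/4)G^2\big\}\,dx.\tag{6.1}$$

For large $u$, put
$$\rho=(u/2)^{1/3},\qquad \Theta(u)=u^2/8+\omega\rho^2/2.$$
Direct calculation gives
$$\Theta(u_k+O(1/u_k))=\Lambda(k)+O(1),\qquad k\phi(u_k)\sim u_k/(2\sqrt\pi).\tag{6.2}$$
The constants $c$ and $C$ may change from line to line. They are absolute in the proof of Theorem 5.1.

**Proof of Theorem 5.1, upper bound.**

*Step 1: one predator.* Let $v\ge1$, and let $\psi$ vanish on $[v,\infty)$. Apply the Gaussian Poincaré inequality to the odd extension of $\psi-\psi(0)$ from each half-line. This gives $\int(\psi-\psi(0))^2d\Phi\le\int\psi'^2d\Phi$. By the Cauchy–Schwarz inequality,
$$\psi(0)^2\le\int_0^v\frac{dx}{\phi(x)}\int\psi'^2d\Phi\le\frac{2}{v\phi(v)}\int\psi'^2d\Phi .$$
Since $v\phi(v)\le1$, these bounds imply $\mathcal E(\psi)\ge \frac1{12}v\phi(v)\int\psi^2d\Phi$. The semigroup killed at level $v$ therefore has norm at most $\exp\{-tv\phi(v)/12\}$.

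Let $A$ be a finite union of closed intervals, with Lebesgue measure $|A|$. Composing killed operators on $A$ with unkilled operators on the gaps, and using symmetry, we get
$$\mathrm P(V_r>-v\text{ for all }r\in A)\le\exp\{-|A|\,v\phi(v)/12\}.\tag{6.3}$$
By inner approximation, (6.3) holds for every relatively open $A\subset[0,T]$.

*Step 2: reduction to an occupation time.* Take $v=u_k-4/u_k$, $u=u_k-5/u_k$ and $A=\{r\in[0,T]:U_r<u\}$. On $A$, the inequality $U_r+V_r>a$ forces $V_r>-v$. By (6.2),
$$\frac{kv\phi(v)}{12u^2}\to \frac{e^4}{24\sqrt\pi}>1.$$
Hence (6.3) gives $q_T(a)^k\le e^{-u^2|A|}$ for large $k$. By the Feynman–Kac formula and (6.1), $\mathrm Eq_T(a)^k\le e^{-\lambda T}$, where
$$\lambda=\inf\int\big(\tfrac12G'^2+QG^2\big)dx,\qquad Q(x)=x^2/8-1/4+u^21\{x<u\}.$$
The infimum is over smooth, compactly supported $G$ with $\int G^2dx=1$.

*Step 3: the eigenvalue.* Put $z=\rho/u$ and define
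$$w(x)=\begin{cases}\mathrm{Ai}(-\omega+z+\rho(x-u)),&x\ge u,\\ \mathrm{Ai}(-\omega+z)\,e^{\theta(x-u)},&x<u,\end{cases}\qquad \theta=\rho\,\frac{\mathrm{Ai}'(-\omega+z)}{\mathrm{Ai}(-\omega+z)}.$$
The function $w$ is positive, continuously differentiable and piecewise smooth. Since $\mathrm{Ai}$ is concave on $[-\omega,0]$ and vanishes at $-\omega$, we have $0<\theta\le\rho/z=u$ for large $u$. Expanding $\int(G'-Gw'/w)^2\ge0$ gives $\int G'^2\ge-\int(w''/w)G^2$. Therefore
$$\lambda\ge\inf_{x\ne u}\{Q(x)-w''(x)/(2w(x))\}.$$

For $x>u$, the Airy equation gives
$$-\frac{w''}{2w}=\frac{\omega\rho^2}{2}-\frac14-\frac u4(x-u),$$
while $Q\ge u^2/8+u(x-u)/4-1/4$. The sum is at least $\Theta(u)-1/2$. For $x<u$, the sum is at least $u^2/2-1/4$, which exceeds $\Theta(u)$ for large $u$. Thus $\lambda\ge\Theta(u)-1/2\ge\Lambda(k)-C$ by (6.2). $\square$

**Proof of Theorem 5.1, lower bound.** The moment $\mathrm Eq_T(a)^k$ is the probability that a stationary $(k+1)$-dimensional Ornstein–Uhlenbeck process stays, during $[0,T]$, in
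$$\Omega=\{(x_0,\dots,x_k):x_0+x_i>a,\ 1\le i\le k\}.$$
Let $P_T$ be the semigroup killed on leaving $\Omega$. Suppose that $\Psi\ge0$ is bounded and Lipschitz, vanishes off $\Omega$, and has unit norm in $L^2(\Phi^{k+1})$. Positivity of $P_T$ and Jensen's inequality for the spectral measure of $\Psi$ give
$$\mathrm Eq_T(a)^k=\langle1,P_T1\rangle\ge\|\Psi\|_\infty^{-2}\langle\Psi,P_T\Psi\rangle\ge\|\Psi\|_\infty^{-2}e^{-T\mathcal E(\Psi)}.\tag{6.4}$$
We construct $\Psi$ from one factor for the prey and one for each predator. Now let $u=u_k$.

*The prey.* For $y\ge0$, put $A_0(y)=\mathrm{Ai}(-\omega+\rho y)$ and $\chi_0(y)=\min\{1,(2-y)_+\}$. Let $G(u+y)=c_0A_0(y)\chi_0(y)$, and let $G=0$ to the left of $u$. Choose $c_0>0$ so that $\int G^2=1$; then $c_0^2\asymp\rho$.

We have $A_0(0)=0$ and $-\frac12A_0''+\frac u4yA_0=\frac12\omega\rho^2A_0$. Integration by parts yields
$$\int\Big\{\tfrac12G'^2+\tfrac u4(x-u)G^2\Big\}dx=\tfrac12\omega\rho^2+\tfrac12c_0^2\int\chi_0'^2A_0^2\le\tfrac12\omega\rho^2+C.$$
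Also $(x-u)^2\le4$ on the support of $G$. Hence $\psi=G/\sqrt\phi$ satisfies $\mathcal E(\psi)\le\Theta(u)+C$ by (6.1). Since $\mathrm{Ai}'$ is bounded on $[-\omega,\infty)$,
$$G(u+y)^2\le C\rho^3y^2\le Cuy^2,\qquad \|\psi\|_\infty^2\le Cu/\phi(u+2)\le k^C.\tag{6.5}$$

*The predators.* Define
$$\chi(s)=\min\{1,u(s-a)_+\},\qquad F(x)=\int\chi(x+y)^2\,d\Phi(y),\qquad H(x,y)=\frac{\chi(x+y)}{\sqrt{F(x)}}.$$
For $x\ge u$, the bound $|a|\le1/u$ and (6.2) give
$$1-F(x)\le\Phi(-u+2/u)\le C/k$$
and
$$\int\chi'(x+y)^2d\Phi(y)\le u\,\phi(x-2/u)\le Ck^{-1}u^2e^{-u(x-u)}.\tag{6.6}$$
In particular, $F(x)\ge1/2$ and $F(x)^{-k}\le C$ for large $k$.

*The product.* Set
$$\Psi(x_0,\dots,x_k)=\psi(x_0)\prod_{i=1}^kH(x_0,x_i).$$
This function has the properties required in (6.4), and $\|\Psi\|_\infty^2\le k^C$.

Since $\int H^2d\Phi(y)=1$, we have $\int H\,\partial_xH\,d\Phi(y)=0$. The $k+1$ terms of $\partial\Psi/\partial x_0$ are therefore orthogonal. Moreover, $\partial_yH=\chi'/\sqrt F$, and $\partial_xH$ is the component of this function orthogonal to $H$ in $L^2(d\Phi(y))$. Using (6.5) and (6.6), we obtain
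$$\begin{aligned}\mathcal E(\Psi)&\le\mathcal E(\psi)+k\int\frac{G(x)^2}{F(x)}\int\chi'(x+y)^2\,d\Phi(y)\,dx\\&\le\Theta(u)+C+Cu^3\int_0^\infty y^2e^{-uy}\,dy\le\Lambda(k)+C.\end{aligned}$$
Substitution in (6.4) completes the proof. $\square$

**Proof of Corollary 5.2.** Let $B_0,\dots,B_k$ be independent Brownian motions started at 0. By the time change,
$$\mathrm Eq_T(0)^k=\mathrm P\big(B_0(t)>B_i(t)\text{ for all }i\ge1\text{ and }t\in[1,e^T]\big).$$
Condition on the gaps $B_0(1)-B_i(1)$. The survival probability increases with each gap. All gaps exceed 1 with some probability $c_k>0$, and some gap exceeds $T$ with probability at most $ke^{-T^2/4}$. By scaling,
$$c_k\mathrm P(\tau_k>e^T)\le\mathrm Eq_T(0)^k\le\mathrm P\big(\tau_k>(e^T-1)/T^2\big)+ke^{-T^2/4}.$$
Hence $-T^{-1}\log\mathrm Eq_T(0)^k\to\xi_k$ as $T\to\infty$, and Theorem 5.1 applies. $\square$

The next lemma converts moments into probabilities.

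**Lemma 6.1.** *Fix $0<\eta\le3/4$. Uniformly in $|a|\le4/T$, as $T\to\infty$,*
$$-T^{-1}\log\mathrm P(q_T(a)\ge1-\eta)=\Lambda(T)+\tfrac14\log(1/\eta)+O^*(1).$$

**Proof.** Write $q=q_T(a)$. For fixed $c>0$, we have $\Lambda(\lceil cT\rceil)=\Lambda(T)+\frac14\log c+o(1)$. Also, $|a|\le1/u_k$ eventually holds when $k$ has order $T$.

Take $k=\lceil T/\eta\rceil$. Markov's inequality gives
$$\mathrm P(q\ge1-\eta)\le(1-\eta)^{-k}\mathrm Eq^k\le e^{2\eta k}\,\mathrm Eq^k,$$
and Theorem 5.1 yields the required upper bound on the probability.

For the lower bound, take $j=\lceil(2C_1+2)T/\eta\rceil$. Since $\Lambda(2j)-\Lambda(j)\to\frac14\log2$, Theorem 5.1 gives $\mathrm Eq^j\le e^{(2C_1+1)T}\mathrm Eq^{2j}$ for large $T$. Therefore
$$\mathrm E[q^{2j};\,q<1-\eta]\le e^{-\eta j}\,\mathrm Eq^j\le e^{-T}\,\mathrm Eq^{2j}\le\tfrac12\mathrm Eq^{2j}.$$
As $q\le1$, it follows that $\mathrm P(q\ge1-\eta)\ge\frac12\mathrm Eq^{2j}$. Apply Theorem 5.1 once more. $\square$

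We also need a tail bound. By time inversion, a two-sided standard Brownian motion $W$ satisfies
$$\mathrm P\big(|W(t)|\ge t^2/4\text{ for some }|t|\ge y\big)\le4e^{-y^3/32}.\tag{6.7}$$
Since $S(\Delta)\le S(0)=0$, this gives $\mathrm P(|\Delta|\ge y)\le8e^{-y^3/32}$. Markov's inequality then gives
$$\mathrm P\big(\nu\{|t|\ge y\}\ge p\big)\le8p^{-1}e^{-y^3/32},\qquad \mathrm P(|M|>y)\le16\gamma^{-1}e^{-y^3/32}.\tag{6.8}$$

**Proof of Theorem 3.2.** Put $T=\log x$ and $\epsilon=1/x$. The three events are nested, so it suffices to bound the largest from above and the smallest from below. Changing $T$ by $O(\log T)$ changes $T\Lambda(T)$ by $O(\log^2T)=o(T)$.

*Upper bound.* On the largest event, some interval $I=[j\epsilon,(j+3)\epsilon]$, with $j$ an integer, has $\nu(I)\ge1-\gamma$. By (6.8), outside an event of probability $16e^{-(T-1)^3/32}$, this interval lies in $[-T,T]$. There are at most $3Te^T$ such intervals. Fix one of them, $I=[t_-,t_+]$.

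Let $B$ be the event that the oscillation of $S$ on $I$ exceeds $T\sqrt\epsilon$. The parabola contributes at most $6T\epsilon$ to the oscillation, so $\mathrm P(B)\le Ce^{-cT^2}$. Hence $\mathrm P(B\mid W_1)\le\gamma/2$, except on an event of probability at most $C\gamma^{-1}e^{-cT^2}$.

For $s>0$, define
$$U^\pm(s)=\frac{W_1(t_\pm\pm s)-W_1(t_\pm)}{\sqrt s},\qquad V^\pm(s)=\frac{W_2(t_\pm\pm s)-W_2(t_\pm)}{\sqrt s}.$$
As functions of $\log s$, these are four independent stationary Ornstein–Uhlenbeck processes. On $\{\Delta\in I\}\setminus B$, we have $S(t_\pm\pm s)-S(t_\pm)\ge-T\sqrt\epsilon$ for all $s>0$. For $T^4\epsilon\le s\le T^{-4}$, this implies
$$U^\pm(s)+V^\pm(s)\ge-T\sqrt{\epsilon/s}-2T\sqrt s-s^{3/2}>-4/T.$$
This range of $s$ has logarithmic length $T'=T-8\log T$.

Thus $\nu(I)\ge1-\gamma$ and $\mathrm P(B\mid W_1)\le\gamma/2$ force two independent copies of $q_{T'}(-4/T)$ to be at least $1-3\gamma/2$. The probability of the largest event is consequently at most
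$$16e^{-(T-1)^3/32}+3Te^T\Big\{C\gamma^{-1}e^{-cT^2}+\mathrm P\big(q_{T'}(-4/T)\ge1-3\gamma/2\big)^2\Big\}.$$
By Lemma 6.1, this is $\exp\{-T(h_\gamma(x)+O^*(1))\}$.

*Lower bound.* Define $U^\pm$ and $V^\pm$ as above, now with $t_-=t_+=t_0=T^{-2}$. Then
$$\frac{S(t_0\pm s)-S(t_0)}{\sqrt s}=U^\pm(s)+V^\pm(s)+s^{3/2}\pm2t_0\sqrt s.$$
The deterministic part is at least $-(2t_0)^{3/2}\ge-1/T$. So $S(t_0\pm s)>S(t_0)$ whenever $U^\pm(s)+V^\pm(s)>1/T$. Let $q^\pm$ be the conditional probability, given $W_1$, that the latter inequality holds for all $s\in[\epsilon,T]$. The variables $q^+$ and $q^-$ are independent copies of $q_{T+\log T}(1/T)$.

Let $B'$ be the event that $|W_i(t_0+s)-W_i(t_0)|\ge s^2/4$ for some $i\in\{1,2\}$ and some $|s|\ge T$. Outside $B'$, we have $S(t_0+s)>S(t_0)$ for all $|s|\ge T$. By (6.7), $\mathrm P(B'\mid W_1)<\gamma/4$, except on an event of probability at most $32\gamma^{-1}e^{-T^3/32}$.

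If this inequality holds and $q^\pm\ge1-\gamma/4$, then
$$\nu(-\infty,t_0-\epsilon]<\gamma/2,\qquad \nu[t_0+\epsilon,\infty)<\gamma/2.$$
Both quantiles then lie in $[t_0-\epsilon,t_0+\epsilon]$, so $D\le\epsilon$ and $M\ge t_0/2$. The probability of the smallest event is therefore at least
$$\mathrm P\big(q_{T+\log T}(1/T)\ge1-\gamma/4\big)^2-32\gamma^{-1}e^{-T^3/32}.$$
Lemma 6.1 completes the proof. $\square$

**Proof of Lemma 3.1.** We follow the argument of [4, 5], using $m$ conditionally independent posterior draws at once. Let $\hat\sigma$ be the plug-in estimator, and put $w_j=N_j/(N_j+\lambda_j^{-2})$. The $l$th draw satisfies
$$N_j(\theta^{(l)}_j-y_0)=w_j\Big\{\sum_{X_i\in I_j}\varepsilon_i+\sum_{X_i\in I_j}(f_0(X_i)-y_0)+\frac{\zeta_j-y_0}{\lambda_j^2}\Big\}+\hat\sigma\sqrt{w_jN_j}\,Z_j^{(l)},$$
where the $Z_j^{(l)}$ are independent standard normal variables, independent of the data. Uniformly in $j$, both $N_j/\mathrm EN_j$ and $w_j$ tend to 1 in probability.

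Sum over the bins between $\mu_0$ and $\mu_0+r_nt$, with a minus sign if $t<0$, and divide by $\sigma_0\{n_1g(\mu_0)r_n\}^{1/2}$. Condition on the design. Uniformly for $t$ in compact sets, the four terms behave as follows:

- The first converges in distribution to $W_1(t)$, by Donsker's theorem.
- The second converges to $t^2$, by the choice of $r_n$ and because $Jr_n\to\infty$.
- The third is $O(Jn^{-2/3}(1+|t|))$, which tends to zero.
- The fourth converges, jointly with the first, to independent Brownian motions $W_2^{(l)}(t)$.

Monotonicity and $b>0$ give $|f_0(x)-y_0|\ge c|x-\mu_0|$ on $[0,1]$. With probability tending to one, the second and third terms therefore sum to at least $ct^2$ for all admissible $|t|\ge1$. Kolmogorov's inequality, applied to the other two terms on dyadic ranges of $|t|$, shows that the minimizers are tight. By (2.1) and the argmax theorem [16, Theorem 3.2.2], the $m$ normalized draws converge jointly to $m$ conditionally independent draws from $\nu$.

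Let $\nu_n$ be the posterior law of $(\mu-\mu_0)/r_n$. We have shown that $\mathrm E\prod_{l\le m}\int\varphi_l\,d\nu_n$ converges to the corresponding moment of $\nu$, for every $m$ and all bounded continuous $\varphi_l$. Hence $\nu_n\Rightarrow\nu$ as random measures.

Finally, $\nu$ has full support almost surely. Indeed, take a nonzero smooth bump $\varphi\ge0$ supported in a given open interval away from 0. The minimizer of $S-A\varphi$ lies in that interval for large $A$, and the laws of $W_2$ and $W_2-A\varphi$ are equivalent by the Cameron–Martin theorem. Quantiles are continuous at measures with full support, so the lemma follows. $\square$

**Proof of Proposition 4.1.** By Lemma 3.1 and Theorem 3.2, the quantities $\tilde\mu-\mu_0$ and $\delta_n$ are $O_P(n^{-1/3})$, and $1/\delta_n=O_P(n^{1/3})$. Write the second-stage predictors as $X_i=\tilde\mu+\delta_nt_i$, where the $t_i$ are uniform on $[-1,1]$ and independent of the first stage. Put
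$$\alpha_0=y_0+b(\tilde\mu-\mu_0),\qquad \vartheta=(\alpha-\alpha_0,\ \delta_n(\beta-b))^{\mathsf T},\qquad z_i=(1,t_i)^{\mathsf T}.$$
Since $\kappa>1/2$, the remainders $e_i=f_0(X_i)-\alpha_0-b\delta_nt_i$ satisfy
$$\max_i|e_i|=O_P(n^{-(1+\kappa)/3})=o_P(n^{-1/2}).$$

Let $\tilde\sigma$ be the plug-in estimator. The posterior of $\vartheta$ is normal with covariance $\tilde\sigma^2A_n^{-1}$ and mean
$$A_n^{-1}\Big\{\sum_iz_i(\varepsilon_i+e_i)+\Big(\frac{m_1-\alpha_0}{v_1},\ \frac{m_2-b}{v_2\delta_n}\Big)^{\mathsf T}\Big\},\qquad A_n=\sum_iz_iz_i^{\mathsf T}+\operatorname{diag}\Big(\frac1{v_1},\frac1{v_2\delta_n^2}\Big).$$
Here $A_n/n_2\to\operatorname{diag}(1,1/3)$ in probability. The prior term and $\sum_i z_ie_i$ are $o_P(\sqrt n)$. The posterior of $\sqrt{n_2}\,\vartheta/\sigma_0$ therefore converges to $\mathrm N(\bar Z,\operatorname{diag}(1,3))$, where $\bar Z\sim\mathrm N(0,\operatorname{diag}(1,3))$ is independent of $(M,D)$. In particular, $\beta\to b$ in posterior probability.

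The result now follows from the identity
$$\mu-\mu_0=-\frac1\beta\Big(\vartheta_1-\vartheta_2\,\frac{\tilde\mu-\mu_0}{\delta_n}\Big)$$
and the convergence $(\tilde\mu-\mu_0)/\delta_n\Rightarrow M/(KD)$. $\square$

**Proof of Theorem 4.2.** Put $y=\log x$. Suppose that $|M|\le y$, $|Z|\le y$ and $D>4y^2/x$. For large $x$, both $R$ and $\sqrt2R|Z|$ are then less than $x$. Each of the three probabilities is therefore at most
$$16\gamma^{-1}e^{-y^3/32}+2e^{-y^2/2}+\mathrm P(D\le4y^2/x).$$
By Theorem 3.2, this is $x^{-h_\gamma(x)+O^*(1)}$.

Conversely, apply Theorem 3.2 with $x'=xy^3$. On its smallest event,
$$R\ge \frac{M}{KD}\ge\frac{xy^3}{2K\log^2x'}>x$$
for large $x$. Intersecting with the independent event $\{|Z|\ge1\}$ gives all three lower bounds. In both directions we used that multiplying $x$ by a fixed power of $\log x$ changes $h_\gamma(x)\log x$ by $o(\log x)$. $\square$

**Proof of Corollary 4.3.** By Theorem 4.2,
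$$-\log\mathrm P(\log R>j)=\tfrac12j\log j+(1+o(1))\,\omega j\left(\tfrac12\log j\right)^{1/3}.$$
For $c\le1/2$, summation over the events $\{j<\log R\le j+1\}$ gives a convergent series. For $c>1/2$, the lower bound $e^{cj\log(1+j)}\mathrm P(\log R>j)$ for the expectation tends to infinity. The last two assertions follow by comparison. $\square$

**Proof of Proposition 4.4.** In both cases, $1/\delta_n=O_P(n^{1/3})$ and $\delta_n^{1+\kappa}=o_P(n^{-1/2})$. The proof of Proposition 4.1 therefore applies.

In case (b), $(\tilde\mu-\mu_0)/\delta_n\to0$ in probability, so $R=1$.

In case (a), $KD$ is replaced by $\max(D,d')$ for a constant $d'>0$. Thus $R\le1+\sqrt3|M|/d'$. For a suitable $c>0$ and all large $x$,
$$\Gamma(x)\le\mathrm P(|M|>x^{2/5})+\mathrm P(|Z|>cx^{3/5}).$$
The conclusion follows from (6.8). $\square$

## References

[1] Ben-Naim, E. and Krapivsky, P. L. (2010). First-passage exponents of multiple random walks. *J. Phys. A* **43** 495008.

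[2] Bramson, M. and Griffeath, D. (1991). Capture problems for coupled random walks. In *Random Walks, Brownian Motion, and Interacting Particle Systems* 153–188. Birkhäuser, Boston.

[3] Breiman, L. (1967). First exit times from a square root boundary. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2**, Part 2, 9–16.

[4] Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* **49** 1011–1028.

[5] Chakraborty, M. and Ghosal, S. Bayesian inference on monotone regression quantile: coverage and rate acceleration. Manuscript, North Carolina State University.

[6] DeBlassie, R. D. (1987). Exit times from cones in $\mathbb R^n$ of Brownian motion. *Probab. Theory Related Fields* **74** 1–29.

[7] Kesten, H. (1992). An absorption problem for several Brownian motions. In *Seminar on Stochastic Processes, 1991* 59–72. Birkhäuser, Boston.

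[8] Krapivsky, P. L. and Redner, S. (1996). Kinetics of a diffusive capture process: lamb besieged by a pride of lions. *J. Phys. A* **29** 5347–5357.

[9] Li, W. V. and Shao, Q.-M. (2002). A normal comparison inequality and its applications. *Probab. Theory Related Fields* **122** 494–508.

[10] Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* **101** 303–317.

[11] Mallein, B. and Miłoś, P. (2018). Brownian motion and random walk above quenched random wall. *Ann. Inst. Henri Poincaré Probab. Stat.* **54** 1877–1916.

[12] Mallik, A., Banerjee, M. and Michailidis, G. (2020). M-estimation in multistage sampling procedures. *Sankhyā A* **82** 261–309.

[13] Reed, M. and Simon, B. (1972, 1975). *Methods of Modern Mathematical Physics*, Vols. I and II. Academic Press, New York.

[14] Tang, R., Banerjee, M. and Michailidis, G. (2011). A two-stage hybrid procedure for estimating an inverse regression function. *Ann. Statist.* **39** 956–989.

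[15] Tang, R., Banerjee, M., Michailidis, G. and Mankad, S. (2013). Two-stage plans for estimating a threshold value of a regression function. arXiv:1304.4637.

[16] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[17] Yoo, W. W. and Ghosal, S. (2019). Bayesian mode and maximum estimation and accelerated rates of contraction. *Bernoulli* **25** 2330–2358.
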